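# Short Proofs for the Asymptotics of a Matrix Latent Decomposition Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mantoux, Durrleman and Allassonnière studied a model for collections of networks in which a low-rank matrix with random eigenvalues and eigenvectors is observed in Gaussian noise. They proved identifiability, strong consistency of the Maximum A Posteriori (MAP) estimator and, for a restricted model, asymptotic normality. We give short, self-contained proofs of all three results. Letting one eigenvector turn on a circle identifies all the latent parameters at once, and the derivative of the same formula shows that the Fisher information is positive definite. Consistency follows from a direct bound on the averaged log-likelihood. The proofs also weaken the tail assumption to a second moment, and establish asymptotic normality for the unrestricted model.

**Mathematics Subject Classification.** 62F12, 62H12.

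*Keywords and phrases:* Latent variables, Stiefel manifold, deconvolution, identifiability, consistency, Fisher information.

## 1. Introduction

A population of networks on a common set of nodes can be described by the variability of a few eigenvalues and eigenvectors of their adjacency matrices. A hierarchical model of this kind was introduced in [7] for brain connectivity data. Its large-sample theory is due to Mantoux, Durrleman and Allassonnière [8], and consists of three results: identifiability (Thm. 3.1), existence and strong consistency of the MAP estimator (Thms. 4.1 and 4.2), and asymptotic normality when the eigenvectors are confined to a fundamental domain (Thm. 5.7).

The proofs in [8] are the only ones we know of. For identifiability, they use the Cayley transform, a change of variables for Hausdorff measures and two theorems on finite mixtures. For consistency, they compactify the parameter space and integrate the logarithm of the distance to the low-rank matrices. For the Fisher information, they solve an optimization problem on the Stiefel manifold and compute limits of the score at large observations. This last computation is what forces the restriction of the model.

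We prove the three results without these tools, using three observations.

1. The signal is a singular matrix, so it cannot absorb any part of the noise.
2. When all eigenpairs but one are frozen, the symmetrized latent density is a sum of $2p$ exponentials on a circle, and these are linearly independent.
3. All observations share one noise level, so their mean squared distance to the low-rank matrices keeps its estimate away from zero.

Apart from textbook analysis and probability, everything is proved here. One statement of [8] needs a correction: the Gaussian limit requires the true parameter to be interior to the identifiable set. We prove it at every interior point, and show that it is false at all the others (Remark 5.4).

### Notations

Throughout the paper, $1\le p<n$.

- $\mathcal V$ is the Stiefel manifold of $n\times p$ matrices $X=(x_1,\dots,x_p)$ with orthonormal columns, and $[\mathrm dX]$ is its Haar probability measure.
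- $\lambda\cdot X=X\operatorname{Diag}(\lambda)X^\top$. Its Frobenius norm is $\|\lambda\cdot X\|_F=\|\lambda\|$.
- $\mathcal E$ is the Euclidean space of symmetric $n\times n$ matrices with $|A|^2=\sum_{i\le j}A_{ij}^2$, and $d=\dim\mathcal E$. The likelihoods in [8] are written on $\mathbb R^{n\times n}$ with the Frobenius norm. Our proofs hold verbatim for that choice of $\mathcal E$ too.
- $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2\mathrm{Id})$ on $\mathcal E$.
- $\mathcal R\subset\mathcal E$ is the closed set of matrices of rank at most $p$. It is Lebesgue-null, since the determinant vanishes on it.

## 2. The spectral model

### 2.1. Definition

An observation is
$$A=B+\sigma_\varepsilon Z,\qquad B=\lambda\cdot X,$$
where $Z,\lambda,X$ are independent, $Z$ is standard Gaussian in $\mathcal E$, and $\lambda\sim\mathcal N(\mu,\sigma_\lambda^2I_p)$. The law of $X$ is
$$\nu_F(\mathrm dX)\propto\mathbf 1_D(X)\,e^{\langle F,X\rangle_F}[\mathrm dX],\qquad F=(f_1,\dots,f_p)=M\operatorname{Diag}(s).$$
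In the **full model**, $D=\mathcal V$. In the **restricted model**, $D$ is the set $\Delta_0$ of frames whose columns are in increasing lexicographic order and each have a positive first non-zero entry. The parameter is
$$\theta=(M,s,\mu,\sigma_\lambda,\sigma_\varepsilon)\in\Theta=\mathcal V\times[0,\infty)^p\times\mathbb R^p\times(0,\infty)^2 .$$
The density of $(\lambda,X)$ with respect to $\mathrm d\lambda\,[\mathrm dX]$ is thus
$$q_\theta(\lambda,X)=c(\theta)\,\mathbf 1_D(X)\prod_{j=1}^p e^{-(\lambda_j-\mu_j)^2/2\sigma_\lambda^2}\,e^{\langle f_j,x_j\rangle},\tag{2.1}$$
with $c$ smooth and positive. We set
$$\Theta^+=\{\theta\in\Theta:\min_js_j>0\},\qquad\Theta^{\rm id}=\{\theta\in\Theta^+:M\in\Delta_0\}.$$
The coordinates $(F,\mu,\sigma_\lambda,\sigma_\varepsilon)$ embed $\Theta^+$ as a submanifold of $\mathbb R^{np+p+2}$.

### 2.2. Symmetries

Let $G$ be the group of signed permutations. It acts on $(\lambda,X)$ by permuting the pairs $(\lambda_j,x_j)$ and changing signs of the $x_j$, and this preserves $\mathrm d\lambda\,[\mathrm dX]$. It acts likewise on $\theta$, by permuting the triples $(\mu_j,s_j,m_j)$ and changing signs of the $m_j$. The sets $g\Delta_0$, $g\in G$, partition $\mathcal V$.

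When the $\lambda_j$ are distinct and non-zero, diagonalizing $B$ recovers the unique point of the orbit of $(\lambda,X)$ whose frame lies in $\Delta_0$. Hence:

**(R)** *On the set where the $\lambda_j$ are distinct and non-zero, every $G$-invariant Borel function of $(\lambda,X)$ is a Borel function of $B$.*

For a function $r$ of $(\lambda,X)$, we write $\bar r=\sum_{g\in G}r\circ g$.

### 2.3. A larger parameter space

To take limits, we allow $\sigma_\lambda=0$ and let $X$ have an arbitrary law $\nu$:
$$\omega=(\nu,\mu,\sigma_\lambda,\sigma_\varepsilon)\in\Omega=\mathcal P(\mathcal V)\times\mathbb R^p\times[0,\infty)\times(0,\infty).$$
The space $\mathcal P(\mathcal V)$ of probability measures is compact and metrizable for weak convergence. The density of the observation at a point $A$ is
$$p_\omega(A)=\mathbb E_\omega[\varphi_{\sigma_\varepsilon}(A-B)]>0,$$
the expectation being over $B$. It is continuous in $\omega$, because the law of $B$ is weakly continuous in $\omega$ and $\sigma\mapsto\varphi_\sigma$ is continuous for the uniform norm. Each of the two models maps $\Theta$ continuously into $\Omega$, and we write $p_\theta$ accordingly.

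## 3. Identifiability

An unknown Gaussian noise level can be recovered when the signal avoids a set of positive measure. This idea appears in Schwarz and Van Bellegem [10], and low-dimensional supports are used for a related purpose in [1]. Here it takes the following form.

**Lemma 3.1.** *If $\omega,\omega'\in\Omega$ and $p_\omega=p_{\omega'}$ almost everywhere, then $\sigma_\varepsilon=\sigma'_\varepsilon$ and the signals $B,B'$ have the same law.*

*Proof.* Say $\sigma_\varepsilon\le\sigma'_\varepsilon$. Dividing the characteristic functions by that of $\sigma_\varepsilon Z$ shows that $B$ has the law of $B'+(\sigma_\varepsilon'^2-\sigma_\varepsilon^2)^{1/2}Z$. If $\sigma_\varepsilon<\sigma'_\varepsilon$, this law has a density, which contradicts $B\in\mathcal R$. □

It remains to deal with the labels of the eigenpairs. In [8], this step relies on Kent's theorem [5] on mixtures over the Stiefel manifold. We need only the elementary case of a circle, which is proved in Lemma B.2.

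**Theorem 3.2.** *Let $\theta\in\Theta^+$ and $\theta'\in\Theta$ satisfy $p_\theta=p_{\theta'}$ almost everywhere. Then $\theta'\in G\theta$ in the full model, and $\theta'=\theta$ in the restricted model. In particular, both models are identifiable on $\Theta^{\rm id}$.*

*Proof.* By Lemma 3.1, $\sigma_\varepsilon=\sigma'_\varepsilon$ and Lemma B.1 applies to $q_\theta-q_{\theta'}$.

**Restricted model.** Lemma B.1 gives $q_\theta=q_{\theta'}$ almost everywhere. The law of $\lambda$ determines $\mu$ and $\sigma_\lambda$. Moreover, $\langle F-F',X\rangle_F$ is almost everywhere constant on $\Delta_0$, so $F=F'$ by Lemma A.1.

**Full model.** Lemma B.1 gives $\bar q_\theta=\bar q_{\theta'}$ almost everywhere, hence everywhere by continuity. Choose a unit vector $u$ such that $\langle\cdot,u\rangle$ is injective on the finite set $\{\pm f_j\}\cup\{\pm f_j'\}$. This only excludes finitely many hyperplanes. Let $\Pi$ be a two-dimensional subspace containing $u$. Since $p-1\le n-2$, we can fix orthonormal vectors $x_2,\dots,x_p\in\Pi^\perp$. Fix also $\lambda_2,\dots,\lambda_p$.

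Now let $\lambda_1=t$ range over $\mathbb R$, and $x_1=x$ over the unit circle of $\Pi$. Group the terms of $\bar q_\theta$ according to the factor of (2.1) that receives $(t,\pm x)$. This gives
$$\bar q_\theta=\sum_{j=1}^pc_j(\theta)\,e^{-(t-\mu_j)^2/2\sigma_\lambda^2}\left(e^{\langle f_j,x\rangle}+e^{-\langle f_j,x\rangle}\right),\tag{3.1}$$
where the $c_j$ are smooth, positive and independent of $(t,x)$.

By Lemma B.2, for each $t$, every exponential $e^{\langle w,x\rangle}$ has the same total coefficient in $\bar q_\theta$ and in $\bar q_{\theta'}$. All terms are positive, so $\{\pm f_j\}=\{\pm f'_j\}$. The first set has $2p$ elements, so after acting on $\theta'$ by an element of $G$ we have $F'=F$. The coefficients of $e^{\langle f_j,x\rangle}$ then give
$$c_j(\theta)\,e^{-(t-\mu_j)^2/2\sigma_\lambda^2}=c_j(\theta')\,e^{-(t-\mu'_j)^2/2\sigma_\lambda'^2}\qquad\text{for all }t.$$
Hence $\mu_j=\mu_j'$ and $\sigma_\lambda=\sigma_\lambda'$. Finally, each orbit in $\Theta^+$ meets $\Theta^{\rm id}$ exactly once. □

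## 4. Existence and strong consistency of the MAP estimator

### 4.1. Existence

We use the prior of [8]. Its density $\rho$ is the product of inverse Gamma densities for $\sigma_\lambda$ and $\sigma_\varepsilon$, a constant for $M$, and densities for $s$ and $\mu$ that tend to zero at infinity. As the proofs of [8] implicitly do, we take $\rho$ continuous on $\Theta$ and positive on $\Theta^+$. It is then bounded. A MAP estimator over $S\subset\Theta$ is a measurable choice of a maximizer over $S$ of
$$\Lambda_N(\theta)=N\ell_N(\theta)+\log\rho(\theta),\qquad\text{where}\quad\ell_N(\omega)=\frac1N\sum_{i=1}^N\log p_\omega(A_i).$$

**Theorem 4.1.** *In both models, and for any data, $\Lambda_N$ attains its maximum on every closed subset of $\Theta$ that meets $\Theta^+$.*

*Proof.* The function $e^{\Lambda_N}$ is continuous, and positive on $\Theta^+$. It is bounded by $\sigma_\varepsilon^{-Nd}\rho(\theta)$. This bound tends to zero outside the compact subsets of $\Theta$, since an inverse Gamma density vanishes faster than any power at the origin. □

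### 4.2. Consistency

We assume that the $A_i$ are independent with a common law $P$, which need not belong to the model, and that
$$\int|A|^2\,P(\mathrm dA)<\infty,\qquad P(\mathcal R)<1.\tag{4.1}$$
Hypothesis H3 of [8] asks for a density with exponential tails, and therefore implies (4.1). Let $\ell(\omega)=\int\log p_\omega\,\mathrm dP$.

The proof in [8] follows Wald [12], and requires an integrable bound on the supremum over all parameters of the log-likelihood of one observation. We average over the sample first, which confines the estimator to a compact set. A preliminary bound on a common variance is a familiar step for normal mixtures [2, Sect. 3.1], and the use of a compact space of mixing laws goes back to [6].

We use the uniform law of large numbers [11, Ex. 19.8]. If $g(\omega,A)$ is measurable in $A$, continuous in $\omega$ on a compact metric space, and dominated by a $P$-integrable function of $A$, then its expectation is continuous in $\omega$, and its empirical means converge to it uniformly, almost surely.

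**Proposition 4.2.** *Under (4.1), $\ell$ is finite and continuous on $\Omega$, and the following hold almost surely.*

1. *$\ell_N\to\ell$ uniformly on compact subsets of $\Omega$.*
2. *Every sequence $(\omega_N)$ with $\liminf\ell_N(\omega_N)\ge a>-\infty$ is relatively compact in $\Omega$, and its limit points $\omega$ satisfy $\ell(\omega)\ge a$.*

*Proof.* Jensen's inequality and the fact that $B\in\mathcal R$ give
$$-\frac{\mathbb E_\omega|A-B|^2}{2\sigma_\varepsilon^2}\;\le\;\log p_\omega(A)+\frac d2\log(2\pi\sigma_\varepsilon^2)\;\le\;-\frac{\operatorname{dist}(A,\mathcal R)^2}{2\sigma_\varepsilon^2}.\tag{4.2}$$
Thus $|\log p_\omega(A)|\le C_k(1+|A|^2)$ on each compact set $\{\|\mu\|+\sigma_\lambda+|\log\sigma_\varepsilon|\le k\}$, $k\in\mathbb N$. The uniform law of large numbers gives the continuity of $\ell$ and the first assertion. Since $\mathcal P(\mathcal V)$ is compact, the second follows once we bound the other coordinates of $\omega_N$.

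**Bounding $\sigma_\varepsilon$.** By (4.1), $\gamma=\int\operatorname{dist}(A,\mathcal R)^2\,\mathrm dP$ lies in $(0,\infty)$. By (4.2) and the law of large numbers, almost surely for large $N$,
$$\ell_N(\omega)\le-d\log\sigma_\varepsilon-\frac{\gamma}{4\sigma_\varepsilon^2}\qquad\text{for all }\omega\in\Omega.$$
So $\sigma_{\varepsilon,N}$ stays in a compact subset of $(0,\infty)$. In particular, $\log p_{\omega_N}\le C$ for some $C\ge0$.

**Bounding $\mu$ and $\sigma_\lambda$.** Fix a ball $U$ with $P(U)>1/2$. Almost surely, it eventually contains at least half of the sample. Suppose that $\|\mu_N\|+\sigma_{\lambda,N}\to\infty$ along a subsequence. Under $\omega_N$, the norm $\|B\|_F=\|\lambda\|$ then tends to infinity in probability, so $\sup_Up_{\omega_N}\to0$. For large $N$ in this subsequence,
$$\ell_N(\omega_N)\le C+\tfrac12\log\sup_Up_{\omega_N}\longrightarrow-\infty,$$
a contradiction. □

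For the rest of this section, we work in the full model. Following [8], we define, for $\eta>0$,
$$\Theta^\eta=\{\theta\in\Theta:\max_js_j\le\eta,\ \sigma_\lambda\ge1/\eta\},\qquad\Theta^\infty=\mathcal V\times[0,\infty]^p\times\mathbb R^p\times[0,\infty)\times(0,\infty).$$
By Lemma B.3, the map $\Theta\to\Omega$ extends continuously to $\Theta^\infty$. Hence so do $p_\theta(A)$ and $\ell(\theta)$. The extensions are unique because $\Theta$ is dense.

**Theorem 4.3.** *Assume (4.1), and let $(S,\bar S)$ be either $(\Theta^\eta,\Theta^\eta)$ or $(\Theta,\Theta^\infty)$. The set $S_*$ of maximizers of $\ell$ over $\bar S$ is non-empty. If $\hat\theta_N$ is a MAP estimator over $S$, then almost surely, for every continuous metric $\delta$ on $\bar S$,*
$$\delta(\hat\theta_N,S_*)\longrightarrow0 .$$

The second case is stated in [8] after a homeomorphic change of coordinates, which gives an equivalent assertion.

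*Proof.* We work on the event of Proposition 4.2. For every $\theta\in S\cap\Theta^+$,
$$\ell_N(\hat\theta_N)\ge\ell_N(\theta)-\frac1N\log\frac{\sup\rho}{\rho(\theta)}\longrightarrow\ell(\theta).\tag{4.3}$$
These $\theta$ are dense in $\bar S$, so $\liminf\ell_N(\hat\theta_N)\ge\sup_{\bar S}\ell$. Proposition 4.2 confines the coordinates $(\mu,\sigma_\lambda,\sigma_\varepsilon)$ of $\hat\theta_N$ to a compact set. The factor $\mathcal V\times[0,\infty]^p$ is compact and $\bar S$ is closed in $\Theta^\infty$, so $(\hat\theta_N)$ is relatively compact in $\bar S$. By the same proposition, all its limit points belong to $S_*$. Both claims follow. □

## 5. Asymptotic normality

We now assume that $P$ has density $p_{\theta_0}$ with $\theta_0\in\Theta^+$, so that (4.1) holds. The main point is the invertibility of the Fisher information
$$I(\theta)=\int(\nabla\log p_\theta)(\nabla\log p_\theta)^\top p_\theta\,\mathrm dA .$$
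In [8], it is obtained for the restricted model by exhibiting linearly independent scores. We treat it as identifiability to first order, a standard viewpoint for finite mixtures (see [4]), and differentiate the proof of Section 3. Lemma B.4 justifies differentiation under the integrals.

**Proposition 5.1.** *In both models, $I(\theta)$ is positive definite at every $\theta\in\Theta^+$. This holds in all $np+p+2$ coordinates $(F,\mu,\sigma_\lambda,\sigma_\varepsilon)$, and therefore in every chart of $\Theta^+$.*

*Proof.* Let $(\dot F,\dot\mu,\dot\sigma_\lambda,\dot\sigma_\varepsilon)$ be in the kernel of $I(\theta)$, and let a dot denote differentiation in this direction. Then $\dot p_\theta=0$ almost everywhere.

**The noise level.** The Fourier transform of $p_\theta$ at $T\in\mathcal E$ is $e^{-\sigma_\varepsilon^2|T|^2/2}\int e^{i\langle T,B\rangle}q_\theta$. Its derivative vanishes. With $\mathcal L$ the Laplacian of $\mathcal E$, this reads
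$$\int h(B)\,\dot q_\theta+\sigma_\varepsilon\dot\sigma_\varepsilon\int(\mathcal Lh)(B)\,q_\theta=0\tag{5.1}$$
for $h=e^{i\langle T,\cdot\rangle}$. Differentiating in $T$ at $0$ extends (5.1) to all polynomials $h$.

Take $h=\beta^2$, where $\beta$ is the leading principal minor of order $p+1$. Since $\beta(B)=0$, we have $h(B)=0$ and $(\mathcal Lh)(B)=2|\nabla\beta(B)|^2$. The derivative of $\beta$ with respect to the entry $(p+1,p+1)$ is the leading minor of order $p$. At $B$ it equals
$$\lambda_1\cdots\lambda_p\,\big(\det(X_{ij})_{i,j\le p}\big)^2,$$
which is non-zero almost everywhere by Lemma A.1. Hence $\dot\sigma_\varepsilon=0$. By (5.1), Lemma B.1 now applies to $\dot q_\theta$.

**Restricted model.** Almost everywhere on $\mathbb R^p\times\Delta_0$,
$$0=\frac{\dot q_\theta}{q_\theta}=\frac{\dot c}{c}+\frac{\langle\dot\mu,\lambda-\mu\rangle}{\sigma_\lambda^2}+\frac{\dot\sigma_\lambda\|\lambda-\mu\|^2}{\sigma_\lambda^3}+\langle\dot F,X\rangle_F .$$
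The dependence on $\lambda$ gives $\dot\mu=0$ and $\dot\sigma_\lambda=0$. Lemma A.1 then gives $\dot F=0$.

**Full model.** The derivative of $\bar q_\theta$ vanishes almost everywhere, hence everywhere. Take any unit vector $u$ such that $\langle\cdot,u\rangle$ is injective on $\{\pm f_j\}$, and differentiate (3.1), which is valid for arbitrary $F$. The term containing $e^{\pm\langle f_j,x\rangle}$ is multiplied by
$$\frac{\dot c_j}{c_j}+\frac{\dot\mu_j(t-\mu_j)}{\sigma_\lambda^2}+\frac{\dot\sigma_\lambda(t-\mu_j)^2}{\sigma_\lambda^3}\pm\langle\dot f_j,x\rangle .$$
This factor is affine in $x$, so by Lemma B.2 it vanishes for all $t\in\mathbb R$ and $x\in\Pi$. Thus $\dot\mu_j=\dot\sigma_\lambda=\langle\dot f_j,u\rangle=0$. The admissible $u$ are dense in the sphere, so $\dot f_j=0$. □

Next we check that the estimator does not degenerate. Working in $\Omega$ lets us treat both models together.

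**Proposition 5.2.** *Almost surely, every sequence $\theta_N\in\Theta$ with $\Lambda_N(\theta_N)\ge\Lambda_N(\theta_0)$ is relatively compact in $\Theta$. Its limit points lie in $G\theta_0$ in the full model, and equal $\theta_0$ in the restricted model.*

*Proof.* As in (4.3), $\liminf\ell_N(\theta_N)\ge\ell(\theta_0)$. By Proposition 4.2, any subsequence has a further subsequence converging in $\Omega$ to some $\omega=(\nu,\mu,\sigma_\lambda,\sigma_\varepsilon)$ with $\ell(\omega)\ge\ell(\theta_0)$. The difference $\ell(\theta_0)-\ell(\omega)$ is a Kullback–Leibler divergence, so $p_\omega=p_{\theta_0}$ almost everywhere. By Lemma 3.1, $B$ has the same law under $\omega$ and $\theta_0$.

The variance of $\operatorname{Tr}B$ is $p\sigma_\lambda^2$, so $\sigma_\lambda>0$. Property (R) then gives, for every Haar-null Borel set $E$,
$$\nu(E)\le\nu(GE)=\nu_{F_0}(GE)=0.\tag{5.2}$$

Suppose that $\tau_N=\|F_N\|_F$ is unbounded. Extracting again, we may assume that $\tau_N\to\infty$ and $F_N/\tau_N\to H\neq0$. Let $b$ be the essential supremum of $\langle H,X\rangle_F$ on $D$. For $\epsilon>0$, let $v_\epsilon>0$ be the Haar measure of $D\cap\{\langle H,X\rangle_F>b-\epsilon\}$. For large $N$ we have $|\langle F_N/\tau_N-H,X\rangle_F|\le\epsilon$ on $\mathcal V$, and so
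$$\nu_{F_N}\big(\langle H,X\rangle_F<b-4\epsilon\big)\le\frac{e^{\tau_N(b-3\epsilon)}}{v_\epsilon\,e^{\tau_N(b-2\epsilon)}}\longrightarrow0 .$$
Hence $\nu$ is carried by $\{\langle H,X\rangle_F=b\}$. This set is null by Lemma A.1, which contradicts (5.2).

So $F_N$ is bounded, and a further subsequence of $\theta_N$ converges to some $\theta'\in\Theta$ with $p_{\theta'}=p_\omega$. Theorem 3.2 concludes. □

Let $\Delta_0^\circ=\{M\in\mathcal V:0<M_{11}<\dots<M_{1p}\}$. This set is open in $\mathcal V$ and contained in $\Delta_0$, and $\Delta_0\setminus\Delta_0^\circ$ is null by Lemma A.1.

**Theorem 5.3.** *Let $\theta_0\in\Theta^{\rm id}$, and let $\hat\theta_N$ be a MAP estimator over $\Theta^{\rm id}$ whenever one exists.*

1. *In the restricted model, $\hat\theta_N\to\theta_0$ almost surely, along the $N$ for which it is defined.*
2. *Suppose that $M_0\in\Delta_0^\circ$. In both models, almost surely, $\hat\theta_N$ exists for large $N$ and converges to $\theta_0$. Moreover, in any smooth chart around $\theta_0$,*
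$$\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{\ \mathscr D\ }\mathcal N\big(0,I(\theta_0)^{-1}\big).$$

*Proof.* The first assertion follows from Proposition 5.2. We prove the second.

**Existence and convergence.** Let $S$ be the closure of $\Theta^{\rm id}$ in $\Theta$. If $g\in G$ is not the identity, $gM_0$ lies in the open set $g\Delta_0^\circ$, which is disjoint from $\Delta_0$. Hence $S\cap G\theta_0=\{\theta_0\}$. Maximizers of $\Lambda_N$ over $S$ exist by Theorem 4.1, and any sequence of them converges to $\theta_0$ by Proposition 5.2. Since $\Theta^{\rm id}$ is a neighborhood of $\theta_0$, for large $N$ they are exactly the maximizers over $\Theta^{\rm id}$.

**Limit law.** This is the classical quadratic expansion (see [11, Chap. 5]). Write $I=I(\theta_0)$, which is invertible by Proposition 5.1. By Lemma B.4, the score at $\theta_0$ is centered and square integrable, and the Hessian of $\log p_\theta$ at $\theta_0$ has mean $-I$. The central limit theorem gives
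$$\zeta_N=\sqrt N\,\nabla\ell_N(\theta_0)\xrightarrow{\ \mathscr D\ }\mathcal N(0,I).$$
By Lemma B.4 and the uniform law of large numbers, $\nabla^2\ell_N$ converges uniformly near $\theta_0$ to a continuous function. Also, $\log\rho$ is continuous at $\theta_0$. For any random $h_N=o_{\mathbb P}(\sqrt N)$, Taylor's formula therefore gives
$$\Lambda_N(\theta_0+h_N/\sqrt N)-\Lambda_N(\theta_0)=h_N^\top\zeta_N-\tfrac12h_N^\top Ih_N+o_{\mathbb P}(1+\|h_N\|^2).$$
Apply this to $\hat h_N=\sqrt N(\hat\theta_N-\theta_0)$ and to the tight sequence $h_N^*=I^{-1}\zeta_N$, and subtract. As $\hat\theta_N$ is a maximizer,
$$\tfrac12(\hat h_N-h_N^*)^\top I(\hat h_N-h_N^*)\le o_{\mathbb P}\big(1+\|\hat h_N-h_N^*\|^2\big).$$
Thus $\hat h_N=I^{-1}\zeta_N+o_{\mathbb P}(1)$. □

**Remark 5.4.** The condition $M_0\in\Delta_0^\circ$ is not stated in [8, Thm. 5.7], but it is necessary. Suppose that $M_0\in\Delta_0\setminus\Delta_0^\circ$. Then one of the functions $M_{11}$ or $M_{1,j+1}-M_{1j}$ vanishes at $M_0$. Write it as $L(M)=e_1^\top Ma$ with $a\ne0$. Its differential at $M_0$ is non-zero, as one sees by rotating $M_0a$ toward $e_1$. If the Gaussian limit held, the delta method would give $\sqrt NL(\hat M_N)$ a non-degenerate centered Gaussian limit. This is impossible, since $L\ge0$ on $\Delta_0$.

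The obstruction comes only from the constraint on the estimator. In the restricted model, Proposition 5.2 and the expansion above show that the MAP estimator over all of $\Theta$ has the stated Gaussian limit at every $\theta_0\in\Theta^+$.

## 6. Conclusion

The asymptotic theory of [8] can be obtained without computing the marginal likelihood or the conditional law of the eigenvectors. Formula (3.1) gives identifiability, its derivative gives the invertibility of the Fisher information, and the bounds (4.2) give consistency. The restriction of the eigenvectors to $\Delta_0$ turns out to be unnecessary, even when some of the means $\mu_j$ coincide or vanish. As in [8], the results concern global maximizers with $n$ and $p$ fixed. They do not address the convergence of the algorithm of [7].

## Appendix A. Null sets of the Stiefel manifold

**Lemma A.1.** *A polynomial that is not identically zero on $\mathcal V$ is non-zero almost everywhere. In particular, if $H\ne0$, every level set of $X\mapsto\langle H,X\rangle_F$ is null.*

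*Proof.* Since $p<n$, the group $SO(n)$ acts transitively on $\mathcal V$, which is therefore a connected real-analytic manifold. A non-zero analytic function on such a manifold vanishes only on a null set. For the second claim, take a column $h_j\neq0$ of $H$ and a frame with $x_j=h_j/\|h_j\|$. Changing the sign of $x_j$ changes $\langle H,X\rangle_F$, so this function is not constant. □

## Appendix B. Lemmas

**Lemma B.1** (Symmetrization)**.** *Let $r$ be real and integrable on $\mathbb R^p\times\mathcal V$, with $\int e^{i\langle T,\lambda\cdot X\rangle}r=0$ for all $T\in\mathcal E$. Then $\bar r=0$ almost everywhere. If moreover $r$ vanishes for $X\notin\Delta_0$, then $r=0$ almost everywhere.*

*Proof.* By uniqueness of the Fourier transform of a finite signed measure, $\int h(B)\,r=0$ for every bounded Borel $h$. By (R), the invariant function $\operatorname{sign}\bar r$ is almost everywhere of the form $h(B)$. Hence
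$$\int|\bar r|=|G|\int(\operatorname{sign}\bar r)\,r=0 .$$
If $r$ vanishes for $X\notin\Delta_0$, then $r=\bar r$ for $X\in\Delta_0$. □

For constant coefficients, the next lemma is known [3, 5]. The method of restricting to a circle and continuing analytically is Kent's [5].

**Lemma B.2** (Exponentials on a circle)**.** *Let $\Pi\subset\mathbb R^n$ be a two-dimensional subspace, and $W\subset\mathbb R^n$ a finite set whose points have distinct orthogonal projections on $\Pi$. Let $L_w$, $w\in W$, be real affine functions on $\Pi$. If $\sum_wL_w(x)e^{\langle w,x\rangle}=0$ for all unit vectors $x\in\Pi$, then every $L_w$ is zero.*

*Proof.* Replace each $w$ by its projection and identify $\Pi$ with $\mathbb C$. Discard the $w$ with $L_w=0$, and suppose that some remain. On $|z|=1$, we have $\langle w,z\rangle=(\bar wz+w/z)/2$, and $L_w$ agrees with a non-zero Laurent polynomial $Q_w$. By analytic continuation,
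$$\sum_wQ_w(z)\,e^{(\bar wz+w/z)/2}=0\qquad\text{for all }z\neq0.$$
There must be at least two terms, so a remaining point $v$ of largest modulus is non-zero. Set $z=2\tau v$ and let $\tau\to+\infty$. The term indexed by $w$ has modulus $\exp(\tau\langle w,v\rangle+O(\log\tau))$. Since $\langle w,v\rangle<\langle v,v\rangle$ for $w\ne v$, the term indexed by $v$ dominates, a contradiction. □

The next lemma lets the concentrations diverge at unrelated rates. Its first step rescales a positive Fourier transform, a device also used to bound the magnitude of metric spaces [9].

**Lemma B.3** (Infinite concentrations)**.** *In the full model, the map $(M,s)\mapsto\nu_{M\operatorname{Diag}(s)}$ extends to a continuous map $\mathcal V\times[0,\infty]^p\to\mathcal P(\mathcal V)$.*

*Proof.* **A moment bound.** For finite $s$, put
$$V(X)=\sum_js_j\|x_j-m_j\|^2=2\sum_js_j-2\langle F,X\rangle_F,\qquad\mathcal Z(t)=\int e^{-tV/2}[\mathrm dX].$$
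By invariance of the Haar measure, $\mathcal Z$ does not depend on $M$, so we may average it over $M$. Let $\chi$ be the characteristic function of $X\operatorname{Diag}(s)^{1/2}$ under $[\mathrm dX]$. The Fourier representation of the Gaussian kernel gives
$$(2\pi t)^{np/2}\mathcal Z(t)=\int_{\mathbb R^{n\times p}}|\chi(\xi)|^2e^{-\|\xi\|_F^2/2t}\,\mathrm d\xi .$$
The right side increases with $t$. Taking the logarithmic derivative at $t=1$ yields
$$\sum_js_j\int\|x_j-m_j\|^2\,\mathrm d\nu_F\le np.\tag{B.1}$$

**Passing to the limit.** By density, it suffices to show that the laws converge whenever $(M^k,s^k)\to(M,s)$ with each $s^k$ finite, to a limit depending only on $(M,s)$. Completing the frames by Gram–Schmidt, we can write $M^k=O_kM$ with $O_k$ orthogonal and $O_k\to I_n$. The law with parameter $(M^k,s^k)$ is the image by $O_k$ of the law with parameter $(M,s^k)$. So we may assume that $M^k=M$.

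Let $J=\{j:s_j=\infty\}$, and let $K$ be the group of orthogonal matrices fixing every $m_j$, $j\in J$. First replace $s_j^k$ by $0$ for $j\notin J$. The resulting laws are $K$-invariant. By (B.1), their limit points are carried by $\{X:x_j=m_j\text{ for }j\in J\}$. The compact group $K$ acts transitively on this set, so the laws converge to its unique invariant probability measure.

The original laws are recovered by multiplying by $\exp\sum_{j\notin J}s^k_j\langle m_j,x_j\rangle$ and normalizing. These weights converge uniformly to a positive continuous function, so the original laws converge too. □

**Lemma B.4** (Regularity)**.** *In both models, $p_\theta(A)$ is twice continuously differentiable in $(F,\mu,\sigma_\lambda,\sigma_\varepsilon)$. These derivatives commute with integration over $(\lambda,X)$, and over $A$ against bounded functions. For $k=1,2$, we have $\int\nabla^kp_\theta\,\mathrm dA=0$ and, locally uniformly in $\theta$,*
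$$\|\nabla^kp_\theta(A)\|\le C(1+|A|^4)\,p_\theta(A).$$
*In particular, the first two derivatives of $\log p_\theta(A)$ are locally bounded by a polynomial in $|A|$.*

*Proof.* Let $Y=|A-B|$ and $\kappa_\theta=\varphi_{\sigma_\varepsilon}(A-B)\,q_\theta(\lambda,X)$. For $X\in D$, $\log\kappa_\theta$ is an affine function of $(X,\lambda,\|\lambda\|^2,Y^2)$ whose coefficients are smooth in $\theta$. Since $\|\lambda\|\le C(|A|+Y)$, we have, locally uniformly in $\theta$,
$$\|\nabla^k\kappa_\theta\|\le C(1+|A|^4+Y^4)\,\kappa_\theta,\qquad\kappa_\theta\le Ce^{-(\|\lambda\|^2+Y^2)/C}.$$
Dominated convergence justifies the differentiations, and $\int p_\theta=1$ gives $\int\nabla^kp_\theta=0$.

For fixed $A$, the function $Y^4$ increases with $Y$ while $\varphi_{\sigma_\varepsilon}(A-B)$ decreases. Their covariance under $q_\theta$ is therefore non-positive, that is,
$$\int Y^4\kappa_\theta\,\mathrm d\lambda\,[\mathrm dX]\le p_\theta(A)\,\mathbb E_\theta|A-B|^4\le C(1+|A|^4)\,p_\theta(A).$$
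Integrating the bound on $\nabla^k\kappa_\theta$ over $(\lambda,X)$ finishes the proof. □
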